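\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\C{\mathbb C}
\def\Wcal{\mathcal W}\def\Fcal{\mathcal F}\def\Ccal{\mathcal C}
\def\eps{\varepsilon}\def\sfH{\mathsf H}\def\sfA{\mathsf A}\def\ba{\mathbf a}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\sd}{sd}

\title{\bf A Sharp Computational Barrier for Intensity Estimation with Smooth Non-Local Covariate Effects, under the Learning with Errors Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Cox process in $\R^D$, $D\ge2$, observed on a window of volume $n$. Its intensity is an unknown $\beta$-smooth function of an unknown weighted local average of one Gaussian covariate field, whose covariance is known and of Mat\'ern type. Suppose that $\beta\ge D/2$ and that the averaging kernel is sufficiently smooth. Gaussian series priors then contract at the minimax rate $n^{-\beta/(2\beta+1)}$, up to a logarithm. We prove that, under the Learning with Errors assumption, the best rate attainable in polynomial time is instead $n^{-\beta/(4\beta+D)}$, up to arbitrarily small powers of $n$. In particular, no algorithm samples from the posterior in polynomial time uniformly over the parameter class. Both the lower bound and the matching estimator are governed by close pairs of points.
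\end{abstract}

\noindent\textbf{Keywords.} Cox process; Gaussian prior; learning with errors; posterior sampling; statistical-computational gap

\tableofcontents

\section{Introduction}

The events in a point pattern often respond to a covariate over a neighbourhood, and the shape of that neighbourhood is rarely known. This has led to kernel-averaged predictors in spatial statistics \cite{HG11}, to the estimation of `scales of effect' in ecology \cite{CH16}, and to the linear-nonlinear-Poisson model in neuroscience \cite{P03}. We study a Cox process whose intensity is an unknown function, the link, of the covariate averaged against an unknown kernel, cf.~Section \ref{Sec:Model}.

When the kernel is known, this is ordinary covariate-based intensity estimation. The log-Gaussian Cox process \cite{MSW98} is the standard parametric model, and smoothing estimators were analysed in \cite{G08,BCST12}. Giordano et al.~\cite{GKR23} obtained the first optimal posterior contraction rates over increasing domains. Dolmeta and Giordano \cite{DG25}, whose article is our starting point, extended them to a wide class of Gaussian priors. Later work covers Besov priors \cite{DG26}, adaptation with repeated observations \cite{DG25b}, and neural networks \cite{YT26}.

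It is less clear whether such optimal procedures can be computed, and implementation is one of the problems raised in \cite{DG25}. For non-linear models with Gaussian priors, there are polynomial-time guarantees for suitably initialised Langevin algorithms \cite{NW24}, and examples where local Markov chains fail from a cold start \cite{BMNW23}. The latter do not exclude other algorithms. For single-index models with independent Gaussian inputs of growing dimension, hardness is known for broad classes of algorithms \cite{DPLB24} and, with periodic links, under cryptographic assumptions \cite{BRST21,SZB21,GVV22}. These results rely on independent samples and do not apply to one realisation of a spatial process.

In this paper, we determine the exponent of the best polynomial-time rate for $\beta$-smooth links, $\beta\ge D/2$, and sufficiently smooth kernels on $\R^D$, $D\ge2$. Statistically, the unknown kernel costs at most a logarithm, since a Gaussian prior attains the univariate rate $n^{-\beta/(2\beta+1)}$ up to that factor (Theorem \ref{Theo:Post}). Our main result, Theorem \ref{Theo:Main}, shows that in polynomial time the optimal exponent is
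$$
\frac{\beta}{4\beta+D}.
$$
The lower bound assumes the hardness of Learning with Errors (LWE) \cite{R09}, and the upper bound is unconditional. However smooth the link and the kernel are, polynomial-time methods therefore cannot reach $n^{-1/4}$, while the minimax rate approaches $n^{-1/2}$. To our knowledge, this is the first sharp statistical-computational gap for a spatial point process. It occurs already with one covariate in the plane.

Both halves of the proof must deal with spatial dependence. For the lower bound, we use periodic links as in \cite{BRST21,SZB21}, and Gaussian sampling with prescribed residues as in \cite{P10,GVV22}. The new steps are to plant LWE samples in overlapping patches of a single field, and to show that the absence of close planted pairs cannot be detected. For the upper bound, we use precisely these close pairs, in the spirit of learning from random walks \cite{BMOS05}. We compute a principal Hessian statistic \cite{L92} over pairs that lie near a common level set of the current estimate, and let their separation grow as the estimate improves.

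\section{Statistical and computational rates for non-local covariate effects}

\subsection{Observation model}\label{Sec:Model}

Let $D\ge2$ and $\Wcal_n:=[-n^{1/D}/2,n^{1/D}/2]^D$. For a real stationary field $Z$ on $\R^D$ and a kernel $k$, set
$$
Z_k(x):=\int k(u)Z(x+u)\,du,\qquad \|k\|^2:=\Var Z_k(0).
$$
We observe $Z^{(n)}$, the restriction of $Z$ to $\Wcal_n+[-4,4]^D$, and a point process $N^{(n)}$ on $\Wcal_n$. Given $Z$, the latter is Poisson with intensity
$$
\lambda_\theta(x):=\rho(Z_k(x)),\qquad \theta=(\rho,k).
$$
We write $P_\theta$ for the law of the data. The log-likelihood is $l_n(\theta):=\int_{\Wcal_n}\log\lambda_\theta\,dN^{(n)}-\int_{\Wcal_n}\lambda_\theta\,dx$.

The class $\Theta=\Theta(\beta,s,L)$ consists of the pairs $(\rho,k)$ with
$$
\|\rho\|_{C^\beta(\R)}\le L,\quad \rho\ge1/L,\qquad \operatorname{supp}k\subseteq[-1,1]^D,\quad \|k\|_{H^s(\R^D)}\le L,\quad \|k\|=1.
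$$
We take $L\ge2$ so large that some smooth kernel $\psi_0$ supported in $[-1,1]^D$ has $\|\psi_0\|=1$ and $\|\psi_0\|_{H^s}\le L/2$. With $\gamma$ the standard normal law, the prediction loss and the link loss are
$$
\Delta(\theta,\theta')^2:=E|\lambda_\theta(0)-\lambda_{\theta'}(0)|^2,\qquad
\Delta_0(\rho,\rho'):=\min_\pm\|\rho-\rho'(\pm\,\cdot)\|_{L^2(\gamma)}.
$$
Any pair can be standardised to have $\|k\|=1$ by rescaling the argument of $\rho$. Under Condition \ref{Cond:Cov} below, standardised pairs satisfy $\Delta_0\le\sqrt2\,\Delta$, cf.~\eqref{Eq:Mehler}. We prove upper bounds for $\Delta$ and lower bounds for $\Delta_0$, so each holds for both losses.

\subsection{Assumptions on the covariate}

\begin{condition}\label{Cond:Cov}
$Z$ is a centred, stationary and continuous Gaussian field with known covariance. Its spectral density satisfies $f(\omega)\simeq(1+|\omega|)^{-2\alpha}$ for some $\alpha>D/2$.
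\end{condition}

Every Mat\'ern field satisfies this condition. It implies $\|k\|\simeq\|k\|_{H^{-\alpha}}$. For Mat\'ern $Z$ and known $k$, the field $Z_k$ is a Gaussian covariate of the type considered in \cite{DG25}.

\subsection{Prior specification}\label{Sec:Prior}

Let $(B_j)$ be the B-splines of order $\lceil\beta\rceil+1$ on $[-\log n,\log n]$, with uniform knots of spacing $\simeq n^{-1/(2\beta+1)}$, continued by their boundary values outside this interval. Let $(e_j)$ be the real orthonormal trigonometric functions on $[-1,1]^D$ with frequencies at most $n^{1/(D(2\beta+1))}$ in each coordinate, extended by zero. With $\phi$ the standard normal distribution function, let $\Pi_n$ be the law of
$$
\rho=\frac1{2L}+\Big(2L-\frac1{2L}\Big)\,\phi\Big(\sum_jg_jB_j\Big),\qquad k=\sum_jg_j'e_j,
$$
where all the coefficients are independent $N(0,1)$ variables. This is a truncated Gaussian series prior with a sigmoidal transformation. It has $O(K_n)$ coefficients, where $K_n:=n^{1/(2\beta+1)}\log n$.

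\subsection{Assumptions on computation}

A \emph{polynomial-time} procedure is a possibly randomised sequence of circuits of size $n^{O(1)}$. It may depend on $f$ and $\Theta$. It receives the points and the values of $Z^{(n)}$ on a grid of mesh $n^{-A}$, all rounded to precision $n^{-A}$, for a constant $A$ of its choice. Any function it returns must be evaluable in polynomial time. The integrals and Gaussian covariances used below can be computed to any inverse polynomial accuracy, so we describe algorithms in exact arithmetic, as is customary.

\begin{condition}[LWE]\label{Cond:LWE}
For $p\in\mathbb N$, let $q$ be the least prime exceeding $p^2$. Let the entries of $u\in\Z^p$ and the errors $\epsilon_i$ be independent $N(0,p)$ variables rounded to integers. Let the $\ba_i$ be independent and uniform on $(\Z/q\Z)^p$, and put $b_i:=\langle\ba_i,u\rangle+\epsilon_i\bmod q$. Then every sequence of circuits of size $p^{O(1)}$ distinguishes $p^{O(1)}$ samples $(\ba_i,b_i)$ from uniform samples with advantage tending to zero as $p\to\infty$.
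\end{condition}

This is the standard assumption of lattice-based cryptography. By the reductions in \cite{R09,ACPS09}, its failure would give polynomial-size quantum circuits that approximate worst-case shortest vector problems within polynomial factors, in infinitely many dimensions.

\subsection{Main results}

We first record the statistical benchmark.

\begin{theorem}\label{Theo:Post}
Let $Z$ satisfy Condition \ref{Cond:Cov}, and let $\beta\ge1$ and $s\ge\beta D$. For $M$ large enough,
$$
\sup_{\theta_0\in\Theta}E_{\theta_0}\Big[\Pi_n\Big(\theta:\Delta(\theta,\theta_0)>Mn^{-\beta/(2\beta+1)}\log n\,\Big|\,N^{(n)},Z^{(n)}\Big)\Big]\to0.
$$
No estimator converges in $\Delta_0$ faster than $n^{-\beta/(2\beta+1)}$ uniformly over $\Theta$, even if the kernel is known.
\end{theorem}

\begin{theorem}\label{Theo:Main}
Let $D\ge2$, let $Z$ satisfy Condition \ref{Cond:Cov}, and fix any $\eta>0$.
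\begin{enumerate}
\item[(i)] Assume Condition \ref{Cond:LWE}, and let $\beta\ge D/2$ and $s\ge0$. Every polynomial-time estimator $\hat\rho_n$ satisfies
$$
\liminf_{n\to\infty}\sup_{\theta\in\Theta}P_\theta\Big(\Delta_0(\hat\rho_n,\rho)>n^{-\frac{\beta}{4\beta+D}-\eta}\Big)\ge\frac12.
$$
Moreover, consider testing $\rho\equiv1$ against the $\theta\in\Theta$ with $\sd[\lambda_\theta(0)]\ge n^{-\beta/(4\beta+D)-\eta}$. For every polynomial-time test, the type I error and the maximal type II error sum to at least $1-o(1)$.
\item[(ii)] Let $\beta\ge1$. There is $s_0=s_0(\alpha,\beta,D)$, not depending on $\eta$, such that for $s\ge s_0$ some polynomial-time estimator $\hat\theta_n$ satisfies
$$
\sup_{\theta\in\Theta}P_\theta\Big(\Delta(\hat\theta_n,\theta)>n^{-\frac{\beta}{4\beta+D}+\eta}\Big)\to0.
$$
\end{enumerate}
\end{theorem}

Heuristically, the exponent arises as follows. A $\beta$-smooth link can oscillate with wavelength $\ell$ and amplitude $\eps=\ell^\beta$. Finding this oscillation from well-separated points amounts to solving LWE. However, two points within distance $\ell$ have nearly the same phase, whatever the kernel is. There are about $n\ell^D$ such pairs, and the oscillation changes their distribution by order $\eps^2$. It is thus visible when $n\ell^{4\beta+D}\gg1$.

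\begin{corollary}\label{Cor:Sampling}
Assume Conditions \ref{Cond:Cov} and \ref{Cond:LWE}, and let $\beta\ge D/2$ and $s\ge\beta D$. Let $\widehat\Pi_n$ be the law, given the data, of the output of any polynomial-time algorithm. Then
$$
\liminf_{n\to\infty}\sup_{\theta_0\in\Theta}E_{\theta_0}\,\mathrm{TV}\Big(\widehat\Pi_n,\Pi_n(\cdot\,|\,N^{(n)},Z^{(n)})\Big)\ge\frac12,
$$
where posterior coefficients are rounded to a sufficiently small inverse polynomial precision.
\end{corollary}

Indeed, the standardised link of a draw from $\widehat\Pi_n$ is a polynomial-time estimator. By Theorem \ref{Theo:Post}, its error exceeds a multiple of $n^{-\beta/(2\beta+1)}\log n$ with probability at most the expected total variation distance plus $o(1)$. Theorem \ref{Theo:Main}(i) with small $\eta$ then gives the claim. The same reasoning applies to any prior whose posterior contracts uniformly over $\Theta$ with an exponent larger than $\beta/(4\beta+D)$.

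\section{Concluding discussion}

The gap is caused entirely by the unknown kernel. If $k$ is known, the concave maximisation in Section \ref{Sec:Upper} attains the rate of Theorem \ref{Theo:Post} in polynomial time.

Our results concern the worst case over $\Theta$, and the hard instances depend on $n$. They do not exclude fast sampling for a fixed ground truth or for restricted links, such as monotone ones. The estimator in Theorem \ref{Theo:Main}(ii) serves to locate the barrier: its running time is a polynomial of high degree, and the threshold $s_0$ is large.

The polynomial-time exponent remains open for rough kernels and for $\beta<D/2$. It is also open for $D=1$, where the proof of part (i) still applies but that of part (ii) does not.

\section{Proofs}

Constants are uniform over $\Theta$, and $n$ is large. `With high probability' means with probability tending to one uniformly over $\Theta$. `Negligible' means $O(n^{-A})$ for every $A$.

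\subsection{Preliminaries}

Since $\alpha>1$, every $g\in L^2$ satisfies
\begin{equation}\label{Eq:Incr}
\|g\|\lesssim\|g\|_{L^2},\qquad \sd[Z_g(t)-Z_g(0)]\lesssim|t|\,\|g\|_{L^2}.
\end{equation}
Let $h_j,h_j'$ be the coefficients of $\rho,\rho'$ in the orthonormal Hermite basis of $L^2(\gamma)$. If $\|k\|=\|k'\|=1$ and $\varrho:=\Cov(Z_k(0),Z_{k'}(0))$, Mehler's formula gives
\begin{equation}\label{Eq:Mehler}
\Delta(\theta,\theta')^2=\sum_{j\ge0}\big(h_j^2+h_j'^2-2\varrho^jh_jh_j'\big).
\end{equation}
After reflecting $\theta'$ we may assume $\varrho\ge0$. Each term is then at least $(h_j-h_j')^2/2$, whence $\Delta_0\le\sqrt2\,\Delta$.

We also have
\begin{equation}\label{Eq:Tail}
\sum_{j>J}h_j^2\lesssim J^{-\beta}.
\end{equation}
To see this, fix an integer $i>\beta$. Smoothing $\rho$ at scale $J^{-1/2}$ gives $g$ with $\|\rho-g\|_\infty\lesssim J^{-\beta/2}$ and $\|g^{(i)}\|_\infty\lesssim J^{(i-\beta)/2}$. The squared Hermite tail of $g$ is $O(J^{-i}\|g^{(i)}\|_\infty^2)$.

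\begin{lemma}\label{Lem:Dec}
Let $X_i$, for finitely many $i\in\Z^D$, be functions of the restriction of $Z$ to $i+[-4,4]^D$. Then $\Var\sum X_i\lesssim\sum\Var X_i$. If $0\le X_i\le C$, then $Ee^{-\sum X_i}\le e^{-c\sum EX_i}$, with $c>0$ depending only on $C$ and $f$.
\end{lemma}

\begin{proof}
Let $\chi_i$ be translates of a smooth cut-off, equal to one on these cubes. The inequality $\sum\|\chi_ig\|_{H^\alpha}^2\lesssim\|g\|_{H^\alpha}^2$ holds for integer $\alpha$ by Leibniz's rule, and in general by interpolation. By duality, there is $K$ such that $\Var\sum Y_i\le K\sum\Var Y_i$ whenever $Y_i$ is a linear combination of values of $Z$ in the $i$th cube.

Theorem 1 of \cite{CDP15} concerns a centred Gaussian vector split into blocks. It states that if the covariance is at most $K$ times its block diagonal part, then $E\prod F_i\le\prod(EF_i^K)^{1/K}$ for non-negative functions $F_i$ of the respective blocks. By martingale convergence, this applies to functions of $Z$ on our cubes. For the first claim, take $F_i=e^{yX_i}$ with bounded centred $X_i$, let $y\to0$, and remove the boundedness by truncation. For the second, take $F_i=e^{-X_i}$ and use $e^{-Kx}\le1-c'x$ on $[0,C]$.
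\end{proof}

Call a family $\Fcal$ of pairs $(\rho,k)$ a \emph{sieve} if it has the following properties. Its links are $n^{O(1)}$-Lipschitz with values in $[1/(2L),2L]$, and its kernels are supported in $[-1,1]^D$. For each $A$, it has an $n^{-A}$-net for the norm $\|\rho\|_\infty+\|k\|_{L^2}$ with $e^{O(K_n\log n)}$ elements.

\begin{lemma}\label{Lem:Lik}
Let $\Fcal$ be a sieve and $\theta_0\in\Theta$. With high probability under $P_{\theta_0}$,
\begin{equation}\label{Eq:LikUp}
l_n(\theta)-l_n(\theta_0)\le-cn\Delta(\theta,\theta_0)^2+CK_n\log n\qquad\text{for all }\theta\in\Fcal.
\end{equation}
Also, for each $\theta\in\Fcal$,
\begin{equation}\label{Eq:LikLow}
E_{\theta_0}|l_n(\theta)-l_n(\theta_0)|\le Cn\Delta(\theta,\theta_0)^2+2.
\end{equation}
\end{lemma}

\begin{proof}
Write $X=l_n(\theta)-l_n(\theta_0)$. The formula for the Hellinger affinity of Poisson processes and Lemma \ref{Lem:Dec} give
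$$
Ee^{X/2}=E\exp\Big(-\frac12\int_{\Wcal_n}\big(\sqrt{\lambda_\theta}-\sqrt{\lambda_{\theta_0}}\big)^2\Big)\le e^{-cn\Delta(\theta,\theta_0)^2}.
$$
Markov's inequality and a union bound prove \eqref{Eq:LikUp} on a net. With high probability there are at most $2Ln$ points and $|Z^{(n)}|\le n$. Then $l_n$ and $\Delta$ are $n^{O(1)}$-Lipschitz, and the bound extends to $\Fcal$. Finally, the Kullback--Leibler divergence $-EX$ is at most $Cn\Delta^2$, and $EX_+\le Ee^X=1$. This gives \eqref{Eq:LikLow}.
\end{proof}

\subsection{Proof of Theorem \ref{Theo:Post}}

We follow the usual prior mass argument \cite{GGV00}. A function with bounded $C^\beta$-norm has a spline approximant with error $O(n^{-\beta/(2\beta+1)})$ on $[-\log n,\log n]$, whose coefficients are within $o(1)$ of values of the function \cite{dB01}. Apply this to the preimage of $\rho_0$ under the sigmoidal transformation. Since $s\ge\beta D$, the Fourier truncation of $k_0$ has $L^2$-error of the same order.

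By \eqref{Eq:Incr} and the Lipschitz property of $\rho_0$, we obtain bounded coefficients for which $n\Delta(\theta,\theta_0)^2\lesssim n^{1/(2\beta+1)}$. This bound persists on the set $\mathcal B$ where each coefficient moves by at most $n^{-A}$, for $A$ large, and $\Pi_n(\mathcal B)\ge e^{-CK_n\log n}$. Jensen's inequality for $\Pi_n(\cdot\,|\,\mathcal B)$, together with \eqref{Eq:LikLow} and Markov's inequality, gives with high probability
$$
\int e^{l_n(\theta)-l_n(\theta_0)}d\Pi_n(\theta)\ge e^{-C'K_n\log n}.
$$
The pairs with all coefficients bounded by $n$ form a sieve. The contribution of its complement to the last integral has expectation at most $e^{-n^2/4}$. By \eqref{Eq:LikUp}, the part of the sieve where $n\Delta^2>M^2K_n\log n$ contributes at most $e^{-(cM^2-C)K_n\log n}$. Taking $M$ large proves the contraction.

For fixed $k$, the Kullback--Leibler divergence is $O(n\|\rho-\rho'\|_{L^2(\gamma)}^2)$. The lower bound thus follows from the standard construction in \cite[Section 2.6]{T09}, applied to even perturbations of $\rho\equiv1$ on $[-1,1]$.\qed

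\subsection{Proof of Theorem \ref{Theo:Main}(i)}

Put $r:=n^{-1/(4\beta+D)}$ and $p:=\lceil n^{\eta'}\rceil$, where $\eta'>0$ will be small. Given a finite set in $\R^D$, join points at distance at most one. Call a connected component \emph{good} if it is a single point, or a pair of points at distance at least $r$. We first show that the other components of a sparse process can be removed undetectably.

\begin{lemma}\label{Lem:Del}
Let $\eps\le1/2$ and let $\pi:\Wcal_n\to[0,1]$ be measurable. Let $N_0$ and $\Ccal$ be independent Poisson processes on $\Wcal_n$ with intensities $1-\eps$ and $2\eps$. Delete the components of $\Ccal$ that are not good, keep each remaining point $x$ independently with probability $\pi(x)$, and add $N_0$. The Kullback--Leibler divergence of the resulting process $N'$ from the Poisson process with intensity $\lambda:=1-\eps+2\eps\pi$ is $O(n\eps^4r^D+n\eps^6)$.
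\end{lemma}

\begin{proof}
The process $N'$ is a subset of a Poisson process, and it equals $N_0$ when $\Ccal$ is empty. It therefore has a positive density $F$ with respect to the Poisson law with intensity $\lambda$.

Let $\mathcal B_x$ be the event that the component of $x$ in $\Ccal\cup\{x\}$ is not good. Outside $\mathcal B_x$, adding $x$ to $\Ccal$ does not change the status of any other point. The Mecke formula \cite[Chapter 4]{LP17} thus gives, for $g\ge0$,
$$
E\sum_{x\in N'}g(x,N'\setminus\{x\})=\int E\big[g(x,N')\big(\lambda(x)-2\eps\pi(x)1_{\mathcal B_x}\big)\big]dx.
$$
Comparing with the Mecke formula for the reference process, we obtain
$$
\frac{F(N'\cup\{x\})}{F(N')}-1=-\frac{2\eps\pi(x)}{\lambda(x)}P(\mathcal B_x\,|\,N').
$$
Wu's inequality \cite{W00} states that, for a Poisson process $N$ with intensity $\lambda$ and a positive functional with $EF(N)=1$,
$$
E[F\log F]\le E\int\frac{(F(N\cup\{x\})-F(N))^2}{F(N)}\lambda(x)\,dx.
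$$
The divergence is therefore at most $8\eps^2\int E[P(\mathcal B_x|N')^2]\,dx$. By duality, it remains to prove that
\begin{equation}\label{Eq:Dual}
E[g(N')1_{\mathcal B_x}]\lesssim\eps r^{D/2}+\eps^2\qquad\text{whenever }g\ge0,\ Eg(N')^2\le1.
\end{equation}

Let $\Ccal_x$ be the union of the components of $\Ccal$ that meet the ball $B(x,1)$. On $\mathcal B_x$, either $|\Ccal_x|\ge2$, or $\Ccal_x$ is a single point of $B(x,r)$. If $|\Ccal_x|\ge4$, then $B(x,4)$ contains four points of $\Ccal$. This has probability $O(\eps^4)$ and contributes $O(\eps^2)$ to \eqref{Eq:Dual}.

Now let $j\le3$ and let $O$ be a ball intersected with $\Wcal_n$. Removing whole components from $\Ccal$ affects $N'$ only by removing some of their points. The multivariate Mecke formula, applied first to $\Ccal$ and then to $N_0$, gives
\begin{align*}
E\big[g(N')1\{|\Ccal_x|=j,\ \Ccal_x\subset O\}\big]
&\le(2\eps)^j\int_{O^j}\sum_{I\subseteq\{y_1,\dots,y_j\}}Eg(N'\cup I)\,dy\\
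&\lesssim\eps^j\sum_{i=0}^j|O|^{j-i}E\big[g(N')N_0(O)^i\big].
\end{align*}
By Cauchy--Schwarz, this is $O(\eps^2)$ for $j\in\{2,3\}$ and the ball $B(x,3)$. It is $O(\eps r^{D/2})$ for $j=1$ and the ball $B(x,r)$. This proves \eqref{Eq:Dual}.
\end{proof}

Next, we construct kernels whose translates along good components are quantitatively linearly independent.

\begin{lemma}\label{Lem:Sidon}
There are smooth kernels $\psi_1,\dots,\psi_p$ supported in $[-1,1]^D$, with $\|\psi_j\|_{H^s}\le p^{C}$, such that
$$
\Var\sum_{i,j}c_{ij}Z_{\psi_j}(x_i)\ge p^{-2C}r^2\sum_{i,j}c_{ij}^2
$$
for all real $c_{ij}$ and every finite set $\{x_i\}$ with only good components. Here $C$ depends only on $\alpha,s,D$.
\end{lemma}

\begin{proof}
Put $w:=p^{-4}$. The greedy construction gives $2p$ integers of size $O(p^3)$ with distinct pairwise differences. We can therefore choose $y_1,\dots,y_{2p}$ on a segment of length $1/4$ through the origin so that $0$ and the differences $y_l-y_{l'}$, $l\ne l'$, are mutually at least $20w$ apart. Let $\chi\ge0$ be a fixed smooth radial bump rescaled to have support in $B(0,w)$, and set
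$$
\psi_j:=\chi(\cdot-y_{2j-1})+\chi(\cdot-y_{2j}).
$$

We construct functions $g_{ij}$ biorthogonal to the $\psi_j(\cdot-x_i)$. Call two of the centres $x_i+y_l$ close if they are within distance $6w$. Centres from different components are never close. For a component $\{x_i,x_i+t\}$, at most one value of $y_l-y_{l'}$ is within $6w$ of $t$. There are thus two cases.

If $x_i$ is a singleton or $|t|>6w$, at least one of the two centres of $\psi_j(\cdot-x_i)$ is close to no other. Let $g_{ij}$ equal $1/\int\chi$ within distance $w$ of that centre, cut off smoothly at distance $2w$.

If $r\le|t|\le6w$, each centre $z$ of $\psi_j(\cdot-x_i)$ is close only to $z+t$, and all other centres are at least $14w$ away. Choose one such $z$. Let $g_{ij}(x)$ equal $(1-t\cdot(x-z)/|t|^2)/\int\chi$ on $B(z,7w)$, cut off at distance $8w$.

The supports of the $g_{ij}$ have bounded overlap. Hence $g:=\sum c_{ij}g_{ij}$ satisfies $\|g\|_{H^{\lceil\alpha\rceil}}\le p^{C}r^{-1}|c|$. The claim follows from
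$$
|c|^2=\int g\sum c_{ij}\psi_j(\cdot-x_i)\le\|g\|_{H^\alpha}\Big\|\sum c_{ij}\psi_j(\cdot-x_i)\Big\|_{H^{-\alpha}}.\qedhere
$$
\end{proof}

\paragraph{The hard parameters.}
With $C$ as in Lemma \ref{Lem:Sidon}, put $\Gamma:=p^{C+1}/r$, $\Gamma_0:=p^{C+3}\Gamma$ and $\eps:=c\,\Gamma_0^{-\beta}$, where $c>0$ is small. For $\eta'$ small enough,
\begin{equation}\label{Eq:Eps}
\eps\ge n^{-\frac\beta{4\beta+D}-\frac\eta2},\qquad n\eps^4r^D+n\eps^6\to0.
\end{equation}
The second statement uses $\eps=o(r^\beta)$ and $6\beta\ge4\beta+D$.

The LWE secret satisfies $|u|\le2p$ with probability tending to one. For such $u$, define
$$
g_u:=\Gamma_0\psi_0+\Gamma\sum_{j=1}^pu_j\psi_j,\qquad k_u:=\frac{g_u}{\|g_u\|},\qquad \rho_u(z):=1+\eps\vartheta_u\cos(2\pi\|g_u\|z),
$$
where $\vartheta_u:=e^{-2\pi^2p|u|^2/q^2}E\cos(2\pi\epsilon_1/q)=1-o(1)$. Since $\|g_u/\Gamma_0-\psi_0\|_{H^s}\to0$, the pair $\theta_u:=(\rho_u,k_u)$ lies in $\Theta$. Also $\sd[\lambda_{\theta_u}(0)]\ge\eps/2$.

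\paragraph{The reduction.}
Given $n$ samples $(\ba_i,b_i)$, we generate data as follows.
\begin{enumerate}
\item Draw a Poisson process of intensity $2\eps$ on $\Wcal_n$ and delete the components that are not good. Call the remaining points $x_i$. There are more than $n$ of them with negligible probability, and we then stop.
\item Set $\ba_i':=\ba_i/q+v_i\bmod1$, with independent $v_i\sim N(0,pq^{-2}I_p)$.
\item Let $\Sigma$ be the covariance of $(\Gamma Z_{\psi_j}(x_i))_{i,j}$. By Lemma \ref{Lem:Sidon}, $\Sigma\succeq p^2I$. Draw $\Xi'\sim N(0,\Sigma-pI)$. Draw each $\Xi_{ij}''$ from $\ba_{ij}'-\Xi_{ij}'+\Z$, with weights proportional to the $N(0,p)$ density.
\item Draw $Z$ from its conditional law given $(\Gamma Z_{\psi_j}(x_i))_{i,j}=\Xi'+\Xi''$.
\item Keep $x_i$ with probability $\frac12+\frac12\cos\big(2\pi[\Gamma_0Z_{\psi_0}(x_i)+b_i/q]\big)$. Add an independent Poisson process of intensity $1-\eps$.
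\end{enumerate}
Step 4 only needs the grid values and the $Z_{\psi_0}(x_i)$. The reduction therefore takes polynomial time, and it does not use $u$.

Fix $u$ with $|u|\le2p$ and condition on the $x_i$. For $y\in\{0,u\}$ and $\mathbf m\in\Z^p$,
$$
E\big[e^{-2\pi\mathrm i\langle y,v_i\rangle}e^{-2\pi\mathrm i\langle\mathbf m,\ba_i'\rangle}\big]=1\{\mathbf m\in q\Z^p\}\,e^{-2\pi^2p|\mathbf m+y|^2/q^2}.
$$
The terms with $\mathbf m\ne0$ sum to $O(pe^{-cp})$, which is negligible. Fourier inversion with $y=0$ shows that the density of $\ba_i'$ is one, up to a uniformly negligible error. For LWE samples, inversion with $y=u$ shows, up to a similar error, that
\begin{equation}\label{Eq:Phase}
E\big[e^{2\pi\mathrm ib_i/q}\,\big|\,\ba_i'\big]=\vartheta_u\,e^{2\pi\mathrm i\langle\ba_i',u\rangle}.
\end{equation}

A $N(0,p)$ variable modulo one is also uniform up to a negligible error. Hence, up to negligible total variation, $(\ba',Z)$ has the law obtained by drawing $Z$ from its stationary law and setting $\ba_{ij}':=\Gamma Z_{\psi_j}(x_i)\bmod1$. Given $\ba'$, the $b_i$ are independent of each other and of $Z$. As $u$ has integer entries, \eqref{Eq:Phase} shows that, given $Z$, the points $x_i$ are kept independently with probabilities
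$$
\tfrac12+\tfrac12\vartheta_u\cos\big(2\pi Z_{g_u}(x_i)\big),
$$
again up to negligible errors.

Now apply Lemma \ref{Lem:Del} conditionally on $Z$. By \eqref{Eq:Eps} and Pinsker's inequality, the simulated data are within $o(1)$ of $P_{\theta_u}$ in total variation, uniformly in $u$. For uniform samples, the points are kept with probability $1/2$, and the same argument shows that the data are within $o(1)$ of $P_{(1,\psi_0)}$.

Since $n\le p^{1/\eta'}$, a polynomial-time test whose errors sum to at most $1-c$ for infinitely many $n$ would contradict Condition \ref{Cond:LWE}. This proves the testing statement.

Given an estimator, clip it to $[0,L]$, evaluate $\|\hat\rho_n-1\|_{L^2(\gamma)}$ to accuracy $o(\eps)$ by Monte Carlo, and reject if the result exceeds $\eps/4$. Under $(1,\psi_0)$ and under each $\theta_u$, this test is correct with probability $1-o(1)$ on the event that $\Delta_0(\hat\rho_n,\rho)\le n^{-\beta/(4\beta+D)-\eta}$, a bound which is $o(\eps)$. The estimation statement follows.\qed

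\subsection{Proof of Theorem \ref{Theo:Main}(ii)}\label{Sec:Upper}

We build a polynomially long list of kernels that contains a good one, and then select by likelihood. To \emph{guess} a bounded number of quantities of polynomial size means to try all their values on a grid of mesh $n^{-A}$. Along the correct branch, the resulting errors are $O(n^{C-A})$ for a fixed $C$. We take $A$ large and omit them. Branches on which an operation is undefined are discarded.

Let $\theta=(\rho,k)$ be the ground truth, with Hermite coefficients $h_j$. Assume $\eta\le1$, and put
$$
\ell_n:=n^{-1/(4\beta+D)},\quad \eps:=n^{\eta/2}\ell_n^\beta,\quad \nu:=\lceil(3D+16)(4\beta+D)\rceil,\quad m:=2\nu+4.
$$
Define accuracies $\delta_i$ by
$$
\delta_0:=1,\quad \kappa_0:=n^{-\eta/\nu},\qquad \delta_{i+1}:=\kappa_i^{1/2}\delta_i,\quad \kappa_{i+1}:=\delta_{i+1}^{1/\nu}.
$$
They fall below $1/n$ after a number of steps that does not depend on $n$. Call $\delta$ \emph{sufficient} if
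$$
\sum_{j\ge1}h_j^2\min(1,j\delta^2)\le\eps^2.
$$
Since $\sum jh_j^2=\|\rho'\|_{L^2(\gamma)}^2\le L^2$, every $\delta\le1/n$ is sufficient.

\begin{lemma}\label{Lem:Refine}
There is $s_0=s_0(\alpha,\beta,D)$ such that the following holds for $s\ge s_0$. Given the data, an index $i$ with $\delta_i>1/n$, and a trigonometric polynomial $\tilde k$ on $[-1,1]^D$, a polynomial-time procedure returns a list of kernels in the span of the $(e_j)$.

Suppose that $\delta_i$ is not sufficient and that $\tilde k$ is non-random, with $\tilde k=0$ if $i=0$ and $\|\tilde k-k\|_{L^2}\le\delta_i$ if $i\ge1$. Then there is a non-random $\tilde k^+$ with $\|\tilde k^+-k\|_{L^2}\le\delta_{i+1}$ that belongs to the list with high probability.
\end{lemma}

We first deduce the theorem. Start from $\{0\}$ and apply the procedure to every member of the current list, until $\delta_i\le1/n$. Collect all the kernels produced, together with one that is constant on $[-1,1]^D$. Normalise them to have $\|\cdot\|=1$, and discard those with $L^2$-norm above $n$.

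Apply Lemma \ref{Lem:Refine} inductively up to the first sufficient $\delta_i$. With high probability, the final list contains a non-random $k^*$ with $\|k^*-k\|\lesssim\delta_i$. Then $1-\Cov(Z_k(0),Z_{k^*}(0))\lesssim\delta_i^2$, so \eqref{Eq:Mehler} gives $\Delta((\rho,k^*),\theta)\lesssim\eps$.

For each listed kernel, maximise $l_n$ to within one over the links $\sum c_jB_j$ with $c_j\in[1/(2L),2L]$. This is a concave problem, solvable in polynomial time. Let $\hat\theta_n$ be the best pair found. All the pairs considered lie in a fixed sieve. Among them is the non-random pair $\theta^*$ formed by $k^*$ and the spline approximant of $\rho$, which has $\Delta(\theta^*,\theta)\lesssim\eps$. Applying \eqref{Eq:LikLow} to $\theta^*$ and \eqref{Eq:LikUp} to $\hat\theta_n$ gives, with high probability,
$$
n\Delta(\hat\theta_n,\theta)^2\lesssim(K_n+n\eps^2)\log n\lesssim n\eps^2\log n.
$$
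This proves part (ii).

\begin{proof}[Proof of Lemma \ref{Lem:Refine}]
Write $\delta=\delta_i$, $\kappa=\kappa_i$ and $\Lambda:=\kappa^{-(\nu+1)/s_0}$. Then $\kappa^\nu\le\delta$, and $\Lambda$ is a fixed positive power of $n$ with $\Lambda\le n^{2/s_0}$. We write $x\lessapprox y$ if $x\le\Lambda^Cy$ for large $n$, where $C$ depends only on $\alpha,\beta,D$. This notation absorbs constants and powers of $\log n$. We choose $s_0$ at the end.

\medskip\noindent\emph{Step 1: the scales.}
By \eqref{Eq:Tail}, the indices $j>\ell_n^{-2}$ contribute $o(\eps^2)$ to the sum that defines sufficiency. Hence some dyadic $J\le\ell_n^{-2}$, which we guess, satisfies
$$
\min(1/J,\delta^2)\sum_{J\le j<2J}jh_j^2\gtrsim\eps^2/\log n.
$$
Set
$$
\ell:=\kappa^2J^{-1/2},\qquad r:=\frac{\kappa\ell}{\max(\ell,\delta)},\qquad T:=[r/2,r]^D,\qquad B:=\sum_{j\ge1}jh_j^2(1-\ell^2)^{j-1}.
$$
Then $r\le\kappa$ and $r\delta=\kappa\min(\ell,\delta)$. It follows that
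\begin{equation}\label{Eq:Signal}
Br^2\delta^2\gtrsim\kappa^6\eps^2/\log n.
\end{equation}

\medskip\noindent\emph{Step 2: weighting the pairs.}
For $t\in T$, put
$$
S_1:=Z_k(0),\quad S_2:=Z_k(t),\quad V:=S_2-S_1,\quad \tilde V:=Z_{\tilde k}(t)-Z_{\tilde k}(0).
$$
We have $\sd V\simeq r$. The upper bound is \eqref{Eq:Incr}. For the lower bound, the spectral measure of $Z_k$ has mass one and density $O(f)$. So at least half of it lies in a set $\{|\omega|\le C,\ |\omega\cdot t|\ge c|t|\}$.

If $i=0$, let $W:=1$. If $i\ge1$, then $\sd(V-\tilde V)\lesssim r\delta\le\kappa\ell$ by \eqref{Eq:Incr}, and so $\sigma_t:=\sd\tilde V\simeq r\ge\ell/\kappa$. In this case put $\tau^2:=2\ell^2(1+\sqrt\kappa)$, and let $W$ be the ratio of the $N(0,\tau^2)$ density to the $N(0,\sigma_t^2)$ density, evaluated at $\tilde V$. Then $W\lesssim r/\ell$.

Under the weighted expectation $\tilde E[\,\cdot\,]:=E[W\,\cdot\,]$, the field is still centred Gaussian. For $i\ge1$, linear functionals $X,X'$ of $Z$ satisfy
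\begin{equation}\label{Eq:Tilt}
\tilde E[XX']=E[XX']-\Big(1-\frac{\tau^2}{\sigma_t^2}\Big)\frac{E[X\tilde V]\,E[X'\tilde V]}{\sigma_t^2}.
\end{equation}
Let $\bar\rho:=\rho-h_0$. Let $\sfH(t)$ be the $\tilde E$-expectation of the distributional Hessian of $(z_1,z_2)\mapsto\bar\rho(z_1)\bar\rho(z_2)$ at $(S_1,S_2)$. We claim that
\begin{equation}\label{Eq:Hess}
\sfH_{12}(t)\ge B/2,\qquad |\sfH_{11}(t)|+|\sfH_{22}(t)|\lesssim\sfH_{12}(t)\log n.
\end{equation}

For $i=0$, the correlation $\varrho$ of $S_1$ and $S_2$ is $1-O(r^2)\ge1-\ell^2$. Mehler's formula gives
$$
\sfH_{12}=\sum_{j\ge1}jh_j^2\varrho^{j-1},\qquad \sfH_{11}=\sfH_{22}=\sum_{j\ge1}\sqrt{(j+1)(j+2)}\,h_jh_{j+2}\varrho^j.
$$
Then \eqref{Eq:Hess} follows by Cauchy--Schwarz.

For $i\ge1$, put $U:=(S_1+S_2)/2$. Since $E[UV]=0$, we have $E[U\tilde V]=O(r\delta)$. The weighting decreases all variances, and \eqref{Eq:Tilt} gives
$$
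\tilde EU^2=1+O(\kappa^2),\qquad \tilde E[UV]=O(\kappa\ell),\qquad \tilde EV^2=2\ell^2\big(1+\sqrt\kappa+O(\kappa)\big).
$$
Subtracting $\ell^2I$ from the weighted covariance of $(S_1,S_2)$ therefore leaves a positive definite matrix. So, under the weighted law, $(S_1,S_2)$ is distributed as $(X_1,X_2)+\ell(Y_1,Y_2)$, where $Y_1,Y_2$ are standard normal and independent of each other and of the Gaussian pair $(X_1,X_2)$. Moreover, $\sd(X_1-X_2)\lesssim\kappa^{1/4}\ell$, and every convex combination of $X_1$ and $X_2$ has variance $1+O(\kappa^2)$.

With $F(z):=E\bar\rho(z+\ell Y_1)$, we have
$$
\sfH_{12}=E[F'(X_1)F'(X_2)],\qquad \sfH_{11}=E[F''(X_1)F(X_2)].
$$
Let $\|\cdot\|_*$ be the $L^2$-norm under $N(0,1-\ell^2)$. The Hermite expansion gives $\|F\|_*^2\le B=\|F'\|_*^2$ and
$$
\|F''\|_*^2=\sum_jj(j-1)h_j^2(1-\ell^2)^{j-2}\lesssim\ell^{-2}(\log n)^2B.
$$
Here the terms with $j>\ell^{-2}(\log n)^2$ are negligible, whereas $B\ge1/n$ by \eqref{Eq:Signal}.

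On $[-\log n,\log n]$, the ratio of two centred normal densities with variances $1+O(\kappa^2)$ is $1+o(1)$. The functions $F,F',F''$ are bounded by powers of $n$. We may thus neglect the events $\max_j|X_j|>\log n$ and $|X_1-X_2|>\kappa^{1/4}\ell\log n$. Integrating along the segment from $X_1$ to $X_2$ then gives
$$
\|F'(X_2)-F'(X_1)\|_2+\ell^{-1}\log n\,\|F(X_2)-F(X_1)\|_2\lesssim\kappa^{1/4}(\log n)^2\sqrt B=o(\sqrt B).
$$
Consequently $\sfH_{12}=(1+o(1))B$. Gaussian integration by parts gives
$$
\sfH_{11}=E[(F''F)(X_1)]+o(B)=\frac{E[X_1(F'F)(X_1)]}{\Var X_1}-E[F'(X_1)^2]+o(B)=O(B\log n).
$$
The same holds for $\sfH_{22}$, which proves \eqref{Eq:Hess}.

\medskip\noindent\emph{Step 3: the pair statistic.}
Let $\Omega$ consist of the points of $(\pi/R)\Z^D$ in $[-\Lambda,\Lambda]^D$, where $R:=\lceil\Lambda^{(D+1)m+1}\rceil$. Thus $|\Omega|\lessapprox1$. Take a grid of sufficiently small inverse polynomial mesh in $[-2,2]^D$. For $\omega\in\Omega$, let $\xi_\omega$ be the complex linear combination of the values of $Z$ on this grid for which
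$$
E[\xi_\omega Z(u)]=e^{\mathrm i\omega\cdot u}
$$
at every grid point $u$. Its variance is at most the squared Cameron--Martin norm of a smooth cut-off of $e^{\mathrm i\omega\cdot u}$, which is $O(\Lambda^{2\alpha})$. Since $Z$ is H\"older continuous in mean square, the identity holds on all of $[-2,2]^D$ up to $O(r^{m+1})$ once the mesh is small enough.

Write $\hat g(\omega):=\int g(u)e^{\mathrm i\omega\cdot u}du$, viewed as a vector in $\C^\Omega$. Identify polynomials $Q$ of degree at most $m$ with their coefficient vectors in the basis $(\mathrm i\omega)^\mu$, $|\mu|\le m$. Let $\mathsf P$ be the orthogonal projection of $\C^\Omega$ whose null space is $\{Q\hat{\tilde k}:\deg Q\le m\}$. Put $\zeta:=\mathsf P\xi$, and define the matrix $G$ by $GQ:=\mathsf P(Q\hat k)$.

The matrix $W(\zeta\zeta^\top-\tilde E[\zeta\zeta^\top])$ is a known function of $t$ and of $Z$ on $[-2,2]^D$. Let $\Phi(x,t)$ be its value for the shifted field $Z(x+\cdot)$. Guess $h_0$, and put $d\bar N:=dN^{(n)}-h_0\,dx$. With $\Wcal':=\{x:x+[0,1]^D\subseteq\Wcal_n\}$, define
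$$
\widehat M:=\frac1{|\Wcal'||T|}\iint1\{x\in\Wcal',\ x'-x\in T\}\,\Phi(x,x'-x)\,d\bar N(x)\,d\bar N(x').
$$

Write $\operatorname{avg}$ for the average over $t\in T$. The Mecke formula and two Gaussian integrations by parts give
$$
E\widehat M=\operatorname{avg}\tilde E\big[\bar\rho(S_1)\bar\rho(S_2)\big(\zeta\zeta^\top-\tilde E[\zeta\zeta^\top]\big)\big]
=\operatorname{avg}\sum_{j,j'=1}^2\sfH_{jj'}\,\tilde E[\zeta S_j]\,\tilde E[\zeta S_{j'}]^\top.
$$
Expand $e^{\mathrm i\omega\cdot t}$ to order $m$. By the definition of $\mathsf P$, we have $|E[\zeta\tilde V]|\lessapprox r^{m+1}$. Together with \eqref{Eq:Tilt}, this gives $|\tilde E[\zeta S_j]-G\mathbf v_j|\lessapprox r^m$, where $\mathbf v_1$ is the constant polynomial one and $\mathbf v_2:=(t^\mu/\mu!)_{|\mu|\le m}$. Set
$$
\sfA:=\operatorname{avg}\sum_{j,j'}\sfH_{jj'}\mathbf v_j\mathbf v_{j'}^\top,\qquad \bar B:=\operatorname{avg}\sfH_{12}\ge B/2.
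$$
For the multi-index $\mu=(1,0,\dots,0)$,
$$
2\sfA_{2\mu,0}-\sfA_{\mu,\mu}=\operatorname{avg}\,t_1^2\sfH_{12}\ge r^2\bar B/4.
$$
Thus $|\sfA|\gtrsim r^2\bar B$ in Frobenius norm. Since $r^{m-2}\le\kappa^{2\nu+2}\le\kappa^2\delta^2$, \eqref{Eq:Hess} yields
\begin{equation}\label{Eq:Bias}
|E\widehat M-G\sfA G^\top|\lessapprox\bar Br^m\lesssim\kappa^2\delta^2|\sfA|.
\end{equation}

\medskip\noindent\emph{Step 4: the stochastic error.}
We have $E|\Phi(x,t)|^2\lessapprox\sup W$. Split $d\bar N=(dN^{(n)}-\lambda_\theta\,dx)+\bar\rho(Z_k)\,dx$ in the double integral, whose integrand vanishes near the diagonal. The terms with at least one compensated integral have second moment $\lessapprox n|T|\sup W$, by the Poisson isometry. The remaining term is a sum of local functions of $Z$. By Lemma \ref{Lem:Dec}, its variance is $\lessapprox n|T|^2\sup W$. Hence
$$
E|\widehat M-E\widehat M|^2\lessapprox\frac{\sup W}{nr^D}.
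$$

We check that the last ratio is $O(\kappa^{16}\eps^4)$. Note that $\ell\ge\kappa^2\ell_n$ and $n\ell_n^D\eps^4=n^{2\eta}$. For $i=0$,
$$
nr^D\eps^4\ge\kappa^{3D}n^{2\eta}=\kappa^{3D-2\nu}\ge\kappa^{-16}.
$$
For $i\ge1$, the bound $\delta>1/n$ gives $\max(\ell_n,\delta)\le\delta^{1/(4\beta+D)}\le\kappa^{3D+16}$. The function $\ell\mapsto\ell^D/\max(\ell,\delta)^{D-1}$ is increasing. Using $D\ge2$, we obtain
$$
\frac{nr^D\eps^4}{\sup W}\gtrsim n\eps^4\frac{\kappa^{D-1}\ell^D}{\max(\ell,\delta)^{D-1}}\ge\frac{\kappa^{3D-1}}{\max(\ell_n,\delta)}\ge\kappa^{-16}.
$$
Chebyshev's inequality, \eqref{Eq:Signal} and \eqref{Eq:Bias} now show that, with high probability,
\begin{equation}\label{Eq:Mhat}
|\widehat M-G\sfA G^\top|\lessapprox\kappa^2\delta^2|\sfA|.
\end{equation}

\medskip\noindent\emph{Step 5: recovering the kernel.}
On the event \eqref{Eq:Mhat}, we find a polynomial $Q$ with unit coefficient vector and an observable vector $v$ such that
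\begin{equation}\label{Eq:v}
|v-\mathsf P(Q\hat k)|\lessapprox\kappa\delta.
\end{equation}
If $|GQ|\le\kappa\delta$ for some unit $Q$, take $v=0$. Otherwise, $|\sfA G^\top|\ge\kappa\delta|\sfA|$, so some column $Q'$ of $\sfA G^\top$ has $|Q'|\ge\kappa\delta|\sfA|/\sqrt{|\Omega|}$. Take $Q=Q'/|Q'|$, and let $v$ be the corresponding column of $\widehat M$ divided by $|Q'|$. Then \eqref{Eq:v} follows from \eqref{Eq:Mhat}.

We guess the case, the column, $|Q'|$ and $Q$. We also guess $(I-\mathsf P)(Q\hat k)$, which lies in a known space of bounded dimension. This gives $Q\hat k$ on $\Omega$ with error $\lessapprox\kappa\delta$.

It remains to divide by $Q$. The Remez inequality of \cite{BG73} states that a real polynomial of degree at most $m$ satisfies $\sup_O|Q|\le(4D|O|/|O'|)^m\sup_{O'}|Q|$, for every convex body $O$ and measurable $O'\subseteq O$. Apply it on $[-2\Lambda,2\Lambda]^D$ to the real or imaginary part of $Q$. For small $c$, the subset where $|Q|<c\Lambda^{-Dm}$ has volume less than $\pi^D$, so some translate of $\pi\Z^D$ avoids it. Since $|\nabla Q|\lesssim\Lambda^m$ on this cube, the choice of $R$ gives $\omega_0\in(\pi/R)\Z^D\cap[0,\pi]^D$ such that
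$$
|Q|\ge\tfrac c2\Lambda^{-Dm}\qquad\text{on }\Omega\cap(\omega_0+\pi\Z^D).
$$
Guess $\omega_0$ and divide by $Q$ on this set. The values of $\hat k$ there are Fourier coefficients of $k(u)e^{\mathrm i\omega_0\cdot u}$ on $[-1,1]^D$, a function with bounded periodic $H^s$-norm. Summing the Fourier series, removing the modulation and taking the real part gives a kernel $k'$ with
$$
\|k'-k\|_{L^2}\lessapprox\kappa\delta+\Lambda^{-s_0}\le2\kappa\delta.
$$
Thus $\|k'-k\|_{L^2}\le y:=\Lambda^C\kappa\delta$, for a known $C=C(\alpha,\beta,D)$.

\medskip\noindent\emph{Step 6: removing the randomness.}
We use shifted rounding, as in reproducible algorithms \cite{ILPS22}. Let $K\lesssim\Lambda^D$ be the number of real Fourier coefficients with frequencies at most $\Lambda$. Round these coefficients of $k'$ to the grid $jy+8Ky\Z$, trying every $j\in\{1,\dots,8K\}$, and set the other coefficients to zero.

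Each coefficient of $k$ is within $y$ of a rounding threshold for at most three values of $j$. For some non-random $j$, therefore, $k'$ and $k$ have the same rounding $\tilde k^+$. This kernel is non-random, and $\|\tilde k^+-k\|_{L^2}\le\Lambda^{C'}\kappa\delta$ with $C'=C'(\alpha,\beta,D)$.

Finally, choose $s_0\ge\max\{2C'(\nu+1),\,2D(2\beta+1)\}$. Then $\Lambda^{C'}\kappa\delta\le\kappa^{1/2}\delta=\delta_{i+1}$, and all the listed kernels lie in the span of the $(e_j)$. Only boundedly many quantities were guessed, so the procedure takes polynomial time.
\end{proof}

\end{document}
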